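\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\CP}{\mathrm{CP}}

\begin{document}

\title{Choosing the Peers:\\ Online Conformal Prediction for Arbitrary Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online conformal prediction in a panel whose target units are calibrated on peers with already observed outcomes. To obtain long-run coverage with bounded sets, \citet{tu2026} assume that a target rarely scores above all of its peers. We ask whether choosing the peers can replace this assumption, and how many peers that takes. If target outcomes are revealed at random with positive probability, then $N$ peers chosen online can give every unit of an arbitrary panel long-run miscoverage $\alpha$ if and only if $\alpha\ge1/(N+1)$. If target outcomes are never revealed, the exact threshold is $\frac1{N+1}\bigl(1+1/\max_{j\text{ odd}}\binom Nj\bigr)$. We also determine the minimax coverage error with feedback. For $n$ units, $T\ge\log n$ rounds and non-integer $1/\alpha$, it is of order $(\log n+\log^{(r)}T)/T$, where the logarithm is iterated $r=\lfloor N/\lfloor1/\alpha\rfloor\rfloor$ times. Each additional $\lfloor1/\alpha\rfloor$ peers thus buy one more iteration of the logarithm, and no $N<n$ attains the rate $1/T$.
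\end{abstract}

\section{Introduction}\label{sec:intro}

In a partially observed panel, the outcomes of a few units are available before the others must be predicted. \citet{tu2026} use this cross-section for conformal calibration. Their procedure, Weighted Temporal Quantile Adjustment (W-TQA), takes a weighted quantile of the current peer scores at an adaptive level. Where adaptive conformal inference \citep{gibbs2021} would return the real line, W-TQA returns the \emph{fallback set}, whose threshold is the largest peer score. Its long-run guarantee therefore needs a \emph{feasibility assumption}: given the past, the target exceeds every peer with probability at most $\alpha-\zeta$, for some $\zeta>0$. The assumption can fail for exactly the units that are hardest to predict. A unit whose score is always the largest is never covered.

In that work the peers are given. Often, however, they are chosen. A traffic operator decides which links to probe, a utility decides which meters to read in real time, and a retailer decides which stores report early. We ask whether the peers can always be chosen so that \emph{every} remaining unit is covered, with no assumption on the panel.

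We propose \emph{Guarded W-TQA}, which adds a few rotating peers, called guards. A unit whose level has fallen below zero becomes eligible to serve as a guard, and its priority grows as its level falls. The guards are drawn by conditional Poisson sampling. Under this design, the guards and a priority-weighted target form an exchangeable sample, whatever the scores are.

Three difficulties remain. First, a unit should earn no credit for the rounds in which it is a peer, so it can repay an excess of misses only by risking further misses. Second, without target feedback the procedure compares $N$ scores at a time, whereas a miss depends on $N+1$. Third, a lower bound must apply to all bounded sets, including those that extrapolate beyond the peer scores.

We make three contributions.

\noindent\textbf{Algorithm.} With $k>1/\alpha-1$ guards and feedback probability $\pi$, Guarded W-TQA has two-sided coverage error $O(\log(nT)/(\pi T))$ for every unit of every panel. Its realized coverage is controlled for all units simultaneously (Theorem~\ref{thm:guarded}).

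\noindent\textbf{Optimal rate.} For non-integer $1/\alpha$ we determine the minimax coverage error up to constants, jointly in $n$ and $T$. It involves an iterated logarithm whose depth is set by the number of peers (Theorem~\ref{thm:rate}).

\noindent\textbf{The value of target feedback.} We find the exact number of peers needed when targets are never revealed. Feedback saves at most one peer. For $\alpha<1/N$, however, losing it either makes coverage impossible or slows the rate to about $T^{-1/2}$ (Theorem~\ref{thm:nofeedback}).

\section{Related Work}

\paragraph{Online conformal prediction.}
Guarantees for arbitrary sequences either allow the whole outcome space as a prediction \citep{gibbs2021,gui2026} or assume bounded scores \citep{angelopoulos2024}. \citet{wang2025} allow intermittent labels. \citet{skalse2026} let the learner either predict or query at each round, and obtain a coverage deficit of order $T^{-1/3}$ when the full label set is available. Our random audits follow the same label-efficient idea \citep{cesabianchi2005}. These papers treat a single series, for which bounded sets cannot cover arbitrary real responses.

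\paragraph{Panel conformal prediction.}
\citet{lin2022} adapt the level of a cross-sectional conformal set in a panel of exchangeable units. The closest work is \citet{tu2026}, from which we take the information structure, the fallback set and the level update. They prove an $O(1/T)$ coverage error for given peers under the feasibility assumption. We let the procedure choose its peers and make no assumption on the data.

\paragraph{Committee selection.}
If rounds are read as voters and units as candidates, feasibility says that no outsider beats the whole committee of peers too often. A fixed committee of size $k$, chosen in hindsight, can guarantee a frequency $O(1/k)$, but not one below $2/(k+1)$ \citep{jiang2020,charikar2025}. A random committee, or stable lottery, achieves $1/(k+1)$ and can be computed by multiplicative weights \citep{cheng2020}. That argument is the origin of our guards. It counts a committee member as never winning, whereas we must discard those rounds. This difference leads to conditional Poisson sampling and, together with two-sided coverage, to the iterated logarithm.

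\citet{bentert2020} and \citet{halpern2024} identify the positional scores that can be computed from rankings of small subsets; the frequency of ranking first is not among them. Theorem~\ref{thm:nofeedback} uses their family of computable scores and a parity construction like that of \citet{halpern2024}. What we add is the extremal value, an online procedure that attains it, and a lower bound that allows the procedure to use the numerical responses.

\section{Problem Formulation}\label{sec:problem}

A \emph{panel} is an arbitrary fixed array of covariates $X_{i,t}$ and real responses $Y_{i,t}$, for units $i\in[n]$ and rounds $t\le T$. Random panels are covered by conditioning. The score is $\hat s(x,y)=|y-\hat f(x)|$ for a fixed predictor $\hat f$, and $s_{i,t}:=\hat s(X_{i,t},Y_{i,t})$. We fix $\alpha\in(0,1)$ and a peer budget $N$ with $1\le N<n$.

\paragraph{Observations at round $t$.}
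The procedure sees all current covariates and selects, possibly at random, a set $S_t$ of at most $N$ peers. It observes their responses and issues a \emph{bounded} set $C_{i,t}\subset\mathbb R$, possibly empty, for each target $i\notin S_t$. An indicator $R_t\sim\mathrm{Bernoulli}(\pi)$ is then drawn independently of everything so far. If $R_t=1$, all responses of the round are revealed. This is the feedback mechanism in the experiments of \citet{tu2026}, and $\pi=0$ means that targets are never revealed.

\paragraph{Coverage goal.}
Let $A_{i,t}:=\one\{i\notin S_t\}$ and, for a target, $\ell_{i,t}:=\one\{Y_{i,t}\notin C_{i,t}\}$. The \emph{excess} of unit $i$ after $u$ rounds and the \emph{minimax excess} are
\begin{equation}\label{eq:excess}
M_{i,u}:=\sum_{t\le u}A_{i,t}(\ell_{i,t}-\alpha),
\qquad
\Err_T:=\inf_{\text{procedures}}\ \sup_{\text{panels}}\ \max_{i\le n,\ u\le T}\bigl|\E M_{i,u}\bigr| .
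\end{equation}
Each unit is thus judged only on the rounds in which it is a target. The coverage error is $\Err_T/T$, and long-run coverage is \emph{attainable} if it tends to zero for fixed $n$. Procedures may know $T$. As in \citet{tu2026}, the excess is controlled on both sides and at every intermediate round.

No schedule of peers that ignores the responses attains long-run coverage. Under such a schedule some unit is a target in a constant expected fraction of the rounds, and its responses can be placed beyond its sets (Lemma~\ref{lem:outlier}).

\section{The Guarded W-TQA Algorithm}\label{sec:algorithm}

\paragraph{Weighted calibration.}
Given a target $i$ and peers $S$, let $w_0$ and $(w_j)_{j\in S}$ be positive weights that sum to one and are computed from the covariate histories. The W-TQA set at level $a\in\mathbb R$ is $C_{i,t}(a;S):=\{y:\hat s(X_{i,t},y)\le\hat q\}$, where
\[
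\hat q:=\inf\Bigl\{q\in\mathbb R:\sum_{j\in S}w_j\one\{s_{j,t}\le q\}\ge1-\max\{a,w_0\}\Bigr\}.
\]
We use only three properties of this set: it is bounded, its threshold is $\max_{j\in S}s_{j,t}$ when $a\le0$, and it is empty when $a\ge1$. By convention $\max\varnothing=-\infty$.

\paragraph{Guards.}
We keep a set $P$ of permanent peers, which may be empty, and reserve $k\le N-|P|$ places for guards. Each unit $i\notin P$ has its own level $\alpha_{i,t}$, updated with step size $\gamma>0$. For parameters $\theta>0$ and $b\ge0$, define the priorities and the eligible set by
\begin{equation}\label{eq:priority}
\lambda_{i,t}:=\exp\{-\theta(\alpha_{i,t}/\gamma+b)\},
\qquad
U_t:=\{i\notin P:\alpha_{i,t}<-\gamma b\}.
\end{equation}
For positive weights $\lambda$ on a set $W$ with $|W|>k$, the \emph{conditional Poisson} law $\CP_k(\lambda;W)$ gives each $k$-subset $G\subset W$ a probability proportional to $\prod_{j\in G}\lambda_j$ \citep{hajek1964}. It can be sampled in $O(k|W|)$ operations \citep{chen1994}. Algorithm~\ref{alg:guarded} draws the guards from this law.

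\begin{algorithm}[ht]
\caption{Guarded W-TQA}\label{alg:guarded}
\begin{algorithmic}[1]
\Require level $\alpha$, permanent peers $P$, number of guards $k$, parameters $\gamma,\theta>0$ and $b\ge0$
\State Set $\alpha_{i,1}=\alpha$ for $i\notin P$.
\For{$t=1,2,\ldots$}
\State If $|U_t|\le k$, set $G_t=U_t$. Otherwise draw $G_t\sim\CP_k(\lambda_{\cdot,t};U_t)$.
\State Observe the responses of $S_t=P\cup G_t$.
\State Issue $C_{i,t}=C_{i,t}(\alpha_{i,t};S_t)$ for each $i\notin S_t$.
\State Set $\alpha_{i,t+1}=\alpha_{i,t}+\gamma A_{i,t}R_t(\alpha-\ell_{i,t})$ for $i\notin P$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We first analyze Algorithm~\ref{alg:guarded} and then determine what any procedure can achieve, with and without feedback. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Long-run coverage for every unit}

\begin{theorem}\label{thm:guarded}
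Let $\pi>0$ and $\alpha>1/(k+1)$. Run Algorithm~\ref{alg:guarded} with any $\theta>0$ such that
\begin{equation}\label{eq:theta}
k+e^{\theta}\le(k+1)e^{\theta\alpha}.
\end{equation}
Then, for every panel, every unit $i$ and every $T\ge1$,
\begin{equation}\label{eq:guarded}
-\frac{1-\alpha+\gamma\alpha}{\pi\gamma T}
\le\frac{\E M_{i,T}}T\le
\frac{\alpha+\gamma(b+1)+(\gamma/\theta)\log\{n(1+\pi T)\}}{\pi\gamma T}.
\end{equation}
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:realized}
\max_{i\le n}\frac{|M_{i,T}|}T
\le\sqrt{\frac{2(1-\pi)\log(4n/\delta)}{\pi T}}+\frac{C\log(nT/\delta)}{\pi T},
\end{equation}
where $C$ depends only on $\gamma,\theta,b$. Both bounds also hold if each unit has its own $\mathrm{Bernoulli}(\pi)$ reveal indicator, with arbitrary dependence across units within a round.
\end{theorem}

Condition~\eqref{eq:theta} holds for all small $\theta>0$ because $\alpha>1/(k+1)$. For $\alpha=0.1$ it holds with $k=16$ and $\theta=1$. With $\gamma=0.01$, $b=0$, $n=500$ and $\pi T=120$, the upper numerator in~\eqref{eq:guarded} is about $0.22$. The corresponding numerator in \citet[Theorem~5.9]{tu2026} is about $0.12$ in the most favorable case of their feasibility assumption.

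At most $2k$ units are guards in more than half of the rounds. For every other unit outside $P$, the realized miss frequency is within twice the bound~\eqref{eq:realized} of $\alpha$. This is a guarantee for the worst-covered units, whose coverage is the main empirical criterion of \citet{tu2026}.

The next result shows that the guards need not change often, and that they stay out of the way when they are not needed.

\begin{proposition}\label{prop:light}
Suppose the conditions of Theorem~\ref{thm:guarded} hold, with a shared reveal indicator.
\begin{enumerate}
\item[(i)] The bound~\eqref{eq:guarded} remains valid if the guards are redrawn only after revealed rounds.
\item[(ii)] Suppose the panel is random and every unit outside $P$ satisfies the feasibility assumption of \citet[Assumption~5.6]{tu2026} with peers $P$ and margin $\zeta$. If $b\ge1+\log(nT/\delta)/(8\zeta)$, then with probability at least $1-\delta$ no guard is appointed in the first $T$ rounds, so the algorithm coincides with W-TQA.
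\end{enumerate}
\end{proposition}

\subsection{The optimal rate with feedback}

The term $\log T$ in~\eqref{eq:guarded} has no counterpart under the feasibility assumption. Additional peers can reduce it, but they cannot remove it. Define the iterated logarithms by $L_0(x):=x$ and $L_{j+1}(x):=\log(e+L_j(x))$.

\begin{theorem}\label{thm:rate}
Let $\pi>0$, and set
\[
r:=\Bigl\lfloor\frac N{\lfloor1/\alpha\rfloor}\Bigr\rfloor,
\qquad
\bar r:=\Bigl\lfloor\frac N{\lceil1/\alpha\rceil-1}\Bigr\rfloor .
\]
There are $c,C>0$, depending only on $N$ and $\alpha$, such that for all $n>N$ and $T\ge1$,
\[
c\min\{T,\ \log n+L_{\bar r}(T)\}\ \le\ \Err_T\ \le\ \frac C\pi\min\{T,\ \log n+L_r(T)\}.
\]
If $1/\alpha$ is not an integer, then $r=\bar r$ and the bounds match in $n$ and $T$. For every $\alpha$, long-run coverage is attainable if and only if $\alpha\ge1/(N+1)$.
\end{theorem}

The condition $\alpha\ge1/(N+1)$ is also what split conformal prediction needs to return a bounded set from $N$ exchangeable peers. When the peers can be chosen, an arbitrary panel therefore needs no more of them than an exchangeable one.

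To see where the iterated logarithm comes from, consider a group of fewer than $1/\alpha$ units. The panel can always give the largest score to the member most likely to be a target, and the excess of the group then grows. The procedure must soon expose a second group instead. It can start with an exponentially small probability, but each such episode leaves that group with a small excess that it is never able to repay. After exponentially many episodes a third group must be exposed, and so on. The matching procedure uses $r$ nested layers of guards, each of which repays what the next layer leaves unpaid.

\subsection{Coverage without target feedback}

When $\pi=0$, a unit is observed only while it is a peer, so no issued set is ever evaluated. Let $j_*$ maximize $\binom Nj$ over odd $j\le N$, and define
\begin{equation}\label{eq:threshold}
\alpha^*_N:=\frac1{N+1}\Bigl(1+\binom N{j_*}^{-1}\Bigr).
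\end{equation}
Then $1/(N+1)<\alpha_N^*\le1/N$, with equality on the right exactly when $N\le4$.

\begin{theorem}\label{thm:nofeedback}
Let $\pi=0$. For every $n>N$, long-run coverage is attainable if and only if $\alpha\ge\alpha_N^*$. More precisely, with $c,C>0$ depending only on $N$ and $\alpha$:
\begin{enumerate}
\item[(i)] if $\alpha<\alpha^*_N$, then $\Err_T\ge(\alpha_N^*-\alpha)T/(N+1)$;
\item[(ii)] if $\alpha>\alpha^*_N$, then $\Err_T\le C\sqrt{nT\log(nT)}$;
\item[(iii)] if $\alpha<1/N$ and $T\ge n$, then $\Err_T\ge c\sqrt{nT}$;
\item[(iv)] if $\alpha>1/N$, then $\Err_T\le Cn\log(nT)$.
\end{enumerate}
\end{theorem}

For example, $\alpha_9^*=127/1260>0.1$. Coverage of $90\%$ therefore needs exactly nine peers with feedback and exactly ten without it. Since a procedure can ignore feedback, parts (ii) and (iv) also apply when the reveal mechanism is outcome-dependent.

The procedure in part (iv) is Algorithm~\ref{alg:guarded} with $N-1$ guards and one peer chosen at random. The procedure in part (ii) modifies the fallback set: with probability $1/\binom N{j_*}$, it removes the responses whose score lies between two central peer scores. The miss probability of this set can be estimated without bias from $N$ scores at a time, which is not true of the fallback set itself.

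\paragraph{Limitations.}
Our results require that the peers can be chosen, which excludes applications where market hours dictate them. Our sets are never larger than the fallback set of the current peers, but we prove no other guarantee on width, and we report no experiments. The layered procedure of Theorem~\ref{thm:rate} has large constants and takes $n^{O(N)}$ time per revealed round. For integer $1/\alpha$, the depths $r$ and $\bar r$ may differ. Parts (ii) and (iii) of Theorem~\ref{thm:nofeedback} differ by a factor $\sqrt{\log(nT)}$, and we do not determine the optimal rates at the boundary values of $\alpha$ or in part (iv).

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Conventions.}
A procedure is a measurable function of its observations and a random seed, and it returns bounded sets for every input. In the upper bounds, $\mathcal G_t$ is generated by the random draws and reveal indicators of rounds $1,\dots,t$. Within a round, units are ordered by score, with ties broken by index. For $i\notin G$, let $J_i(G)$ be the number of members of $G$ above $i$. If a target with level at most zero is missed by the W-TQA set and $G$ is a subset of its peers, then $J_i(G)=0$. For a vector $x$ and a set $H$ we write $x(H):=\sum_{i\in H}x_i$.

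\subsection{Long-run coverage for every unit}

The first lemma is the exchangeability that the design creates.

\begin{lemma}\label{lem:exchange}
Let $G\sim\CP_k(\lambda;W)$, and let $\Sigma_m:=\sum_{H\subseteq W,\,|H|=m}\prod_{j\in H}\lambda_j$. For every fixed ordering of $W$ and every $\varphi:\{0,\dots,k\}\to\mathbb R$,
\[
\E\sum_{i\in W\setminus G}\lambda_i\,\varphi(J_i(G))=\frac{\Sigma_{k+1}}{\Sigma_k}\sum_{j=0}^k\varphi(j).
\]
\end{lemma}

\begin{proof}
Group the pairs $(G,i)$ by $H=G\cup\{i\}$. Each pair has weight $\lambda_i\PP(G)=\prod_{j\in H}\lambda_j/\Sigma_k$. As $i$ ranges over $H$, the rank $J_i(H\setminus\{i\})$ takes each of the values $0,\dots,k$ once.
\end{proof}

The second lemma turns a drift condition on the eligible units into a lower bound on all levels.

\begin{lemma}\label{lem:stability}
Let $\alpha_{i,1}=\alpha$ and $\alpha_{i,t+1}=\alpha_{i,t}-\gamma\xi_{i,t}$, where $\xi_{i,t}\le1$ is $\mathcal G_t$-measurable, and define $\lambda_{i,t}$ and $U_t$ by~\eqref{eq:priority}. Suppose that, for all $i$ and $t$, $\PP(\xi_{i,t}\ne0\mid\mathcal G_{t-1})\le p$ and
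\begin{equation}\label{eq:drift}
\sum_{i\in U_t}\lambda_{i,t}\,\E\bigl[e^{\theta\xi_{i,t}}-1\,\big|\,\mathcal G_{t-1}\bigr]\le0 .
\end{equation}
Set $K_T:=\alpha/\gamma+b+1+\theta^{-1}\log\{n(1+pT)\}$. Then
\[
\E\exp\Bigl\{\theta\Bigl(\max_i\sum_{t\le T}\xi_{i,t}-K_T\Bigr)\Bigr\}\le1 .
\]
\end{lemma}

\begin{proof}
We have $\lambda_{i,t+1}=\lambda_{i,t}e^{\theta\xi_{i,t}}$ and $\lambda_{i,1}\le1$. A unit outside $U_t$ has $\lambda_{i,t}\le1$, so its priority increases in conditional expectation by at most $pe^\theta$. With~\eqref{eq:drift}, this gives $\E\sum_i\lambda_{i,T+1}\le ne^\theta(1+pT)$. Finally, $\lambda_{i,T+1}=\exp\{\theta(\sum_{t\le T}\xi_{i,t}-\alpha/\gamma-b)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarded}]
Units in $P$ have zero excess. For the others, write $R_{i,t}$ for the reveal indicator and set $\xi_{i,t}:=A_{i,t}R_{i,t}(\ell_{i,t}-\alpha)$.

\emph{The drift condition.} If $|U_t|\le k$, every eligible unit is a peer and~\eqref{eq:drift} is trivial. Otherwise, every $i\in U_t\setminus G_t$ has a negative level, so $\ell_{i,t}\le\one\{J_i(G_t)=0\}$. The left side of~\eqref{eq:drift} is then at most
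\[
\pi\,\E\Bigl[\sum_{i\in U_t\setminus G_t}\lambda_{i,t}\,\varphi(J_i(G_t))\,\Big|\,\mathcal G_{t-1}\Bigr],
\qquad
\varphi(j):=e^{\theta(\one\{j=0\}-\alpha)}-1 .
\]
By~\eqref{eq:theta}, $\sum_j\varphi(j)=e^{-\theta\alpha}(k+e^\theta)-(k+1)\le0$. Lemma~\ref{lem:exchange} gives~\eqref{eq:drift}, so Lemma~\ref{lem:stability} applies with $p=\pi$.

\emph{The expected excess.} Jensen's inequality gives $\E\sum_{t\le T}\xi_{i,t}\le K_T$. In the other direction, a level rises by at most $\gamma\alpha$ per round. It cannot rise when it is at least one, because the set is then empty. Hence $\alpha_{i,T+1}\le1+\gamma\alpha$, that is,
\begin{equation}\label{eq:lower-level}
\sum_{t\le T}\xi_{i,t}\ge-(1-\alpha+\gamma\alpha)/\gamma .
\end{equation}
Since $R_{i,t}$ is independent of $A_{i,t}(\ell_{i,t}-\alpha)$, we have $\E\sum_{t\le T}\xi_{i,t}=\pi\,\E M_{i,T}$. This proves~\eqref{eq:guarded}.

\emph{The realized excess.} By Markov's inequality, $\max_i\sum_{t\le T}\xi_{i,t}\le K_T+\theta^{-1}\log(2/\delta)$ with probability at least $1-\delta/2$. The difference
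\[
\sum_{t\le T}\xi_{i,t}-\pi M_{i,T}=\sum_{t\le T}A_{i,t}(\ell_{i,t}-\alpha)(R_{i,t}-\pi)
\]
is a martingale with increments bounded by one and total conditional variance at most $v:=\pi(1-\pi)T$. By the inequality of \citet{freedman1975}, its absolute value exceeds $\sqrt{2vx}+2x/3$ with probability at most $2e^{-x}$. Take $x=\log(4n/\delta)$, apply a union bound over $i$, and combine with~\eqref{eq:lower-level} to obtain~\eqref{eq:realized}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:light}]
(i) Condition on $R_1,\dots,R_T$, and let $T'$ be their sum. Levels do not change on unrevealed rounds, so the revealed rounds form a run of Algorithm~\ref{alg:guarded} with full feedback on a fixed panel of length $T'$. The preceding proof bounds the conditional mean of $\sum_t\xi_{i,t}$ by $\alpha/\gamma+b+1+\theta^{-1}\log\{n(1+T')\}$. By concavity, the mean of this bound is at most $K_T$ with $p=\pi$. The bound~\eqref{eq:lower-level} and the identity $\E\sum_t\xi_{i,t}=\pi\,\E M_{i,T}$ are unchanged.

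(ii) Until the first guard is appointed, each level is that of W-TQA with peers $P$. Under the feasibility assumption and random feedback, \citet[Lemma~B.13]{tu2026} show that this level satisfies $\PP(\alpha_{i,t}<-\gamma(1-\alpha)-\gamma x)\le e^{-8\zeta x}$ for all $t$ and $x\ge0$. Take $x=b-1$ and a union bound over $i\le n$ and $t\le T$.
\end{proof}

\subsection{The optimal rate with feedback}

\subsubsection{The upper bound in Theorem~\ref{thm:rate}}

The bound $\Err_T\le T$ is trivial, so suppose $r\ge1$. Let $k:=\lfloor1/\alpha\rfloor$, and set
\[
\eta:=\frac12\Bigl(\alpha-\frac1{k+1}\Bigr)\in\Bigl(0,\frac12\Bigr),
\qquad
\delta_j:=\frac1{2L_{j-1}(T)}\le\frac12\quad(1\le j\le r).
\]
Let $\varepsilon_1,\dots,\varepsilon_r$ be the probability vector with $\varepsilon_{j-1}=2\delta_j\varepsilon_j/\eta^2$ for $2\le j\le r$.

\paragraph{The layered design.}
Layer $j$ keeps a probability vector $\lambda^{(j)}$ on $[n]$, initially uniform. In each round, set $W_0:=[n]$ and, for $j=1,\dots,r$, draw
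\[
G_j\sim\CP_k(\lambda^{(j)};W_{j-1}),\qquad W_j:=W_{j-1}\setminus G_j .
\]
This is possible because $n>N\ge rk$. Independently choose $j$ with probability $\varepsilon_j$, and use $[n]\setminus W_j$ as the peers. With probabilities taken over the current draws only, define
\[
q_{j,i}:=\PP(i\in W_j),\qquad v_{j,i}:=\PP(i\in W_j,\ J_i(G_j)=0).
\]

The vectors are updated only on revealed rounds, when all scores are known. Fix $j$ and write $\lambda=\lambda^{(j)}$. For each possible value $W$ of $W_{j-1}$ and each $i\in W$, let
\begin{align*}
g_i^W&:=\E\Bigl[\one\{i\notin G_j\}\Bigl(\one\{J_i(G_j)=0\}-\frac1{k+1}\Bigr)\,\Big|\,W_{j-1}=W\Bigr],\\
\lambda_i^W&:=(1-\delta_j)\lambda_i(1+\eta g_i^W)+\delta_j\lambda(W)/|W|,
\end{align*}
and let $\lambda_i^W:=\lambda_i$ for $i\notin W$. The new vector is the average $\lambda':=\E\lambda^{W_{j-1}}$. All layers are updated simultaneously. The update combines the multiplicative rule of \citet{cesabianchi2007}, specialists \citep{freund1997} and fixed share \citep{herbster1998}.

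The next lemma shows that the weights cannot become very small, although weight is shared only within $W$.

\begin{lemma}\label{lem:floor}
At all times, $\lambda^{(j)}$ is a probability vector whose entries are at least $(\delta_j/n)^{N+1}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exchange} gives $\sum_{i\in W}\lambda_ig_i^W=0$, so $\lambda^W(W)=\lambda(W)$ and total mass is preserved. Let $\kappa:=\delta_j/n$. We show by induction that
\begin{equation}\label{eq:floor}
\lambda(H)\ge\kappa^{\min\{n-|H|,\,N+1\}}\qquad\text{for every nonempty }H\subseteq[n].
\end{equation}
The uniform vector satisfies~\eqref{eq:floor}. The condition is preserved by averaging, so it suffices to verify it for each $\lambda^W$. If $H$ contains $W$ or is disjoint from it, then $\lambda^W(H)=\lambda(H)$. Otherwise
\[
\lambda^W(H)\ge\lambda(H\setminus W)+\kappa\lambda(W)\ge\kappa\,\lambda(H\cup W),
\]
and $n-|H\cup W|\le\min\{n-|H|-1,N\}$. Applying~\eqref{eq:floor} to $H\cup W$ completes the induction.
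\end{proof}

It follows that the fallback set has a small excess on every interval of rounds.

\begin{lemma}\label{lem:interval}
For every unit $i$ and every set $I$ of consecutive revealed rounds,
\[
\sum_{t\in I}\sum_{j=1}^r\varepsilon_j(v_{j,i}-\alpha q_{j,i})
\le B_0:=\frac{N+1}\eta\Bigl(\log n+2L_r(T)+\frac{2r}{\eta^2}\Bigr),
\]
where $v_{j,i}$ and $q_{j,i}$ are evaluated at round $t$.
\end{lemma}

\begin{proof}
We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, $\log(1-\delta_j)\ge-2\delta_j$, and $(g_i^W)^2\le\PP(i\notin G_j\mid W_{j-1}=W)$. By concavity of the logarithm,
\[
\log\frac{\lambda_i'}{\lambda_i}
\ge\eta\Bigl(v_{j,i}-\frac{q_{j,i}}{k+1}\Bigr)-\eta^2q_{j,i}-2\delta_jq_{j-1,i}.
\]
Sum over $I$, and use Lemma~\ref{lem:floor} and $1/(k+1)+\eta=\alpha-\eta$. This gives
\[
\sum_{t\in I}(v_{j,i}-\alpha q_{j,i})
\le\frac{N+1}\eta\log\frac n{\delta_j}-\eta\sum_{t\in I}q_{j,i}+\frac{2\delta_j}\eta\sum_{t\in I}q_{j-1,i}.
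\]
Multiply by $\varepsilon_j$ and sum over $j$. For $j\ge2$, the last term of layer $j$ cancels the negative term of layer $j-1$. The last term of layer $1$ is at most $2\delta_1T/\eta=1/\eta$. Finally, $\log(1/\delta_j)\le2L_j(T)$, and $\varepsilon_j\le2\delta_{j+1}/\eta^2=1/(\eta^2L_j(T))$ for $j<r$. Hence $\sum_j\varepsilon_j\log(1/\delta_j)\le2L_r(T)+2(r-1)/\eta^2$, and the claim follows.
\end{proof}

\paragraph{The levels.}
Issue the sets $C_{i,t}(\alpha_{i,t};S_t)$, starting from $\alpha_{i,1}=\alpha$. Let $\bar x_{i,t}\in[-1,1]$ be the mean of $A_{i,t}(\ell_{i,t}-\alpha)$ over the draws of round $t$. It can be computed on a revealed round, and we set $\alpha_{i,t+1}:=\alpha_{i,t}-\gamma R_t\bar x_{i,t}$.

If $\alpha_{i,t}\ge1$, then $\bar x_{i,t}\ge0$, so the level never exceeds $1+\gamma$. If $\alpha_{i,t}\le0$, then $\bar x_{i,t}\le\sum_j\varepsilon_j(v_{j,i}-\alpha q_{j,i})$. Applying Lemma~\ref{lem:interval} to the rounds after the last one with a positive level shows that the level is never below $-\gamma(1+B_0)$. Therefore, for all $u\le T$,
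\[
\pi\,|\E M_{i,u}|=\Bigl|\E\sum_{t\le u}R_t\bar x_{i,t}\Bigr|
=\frac{|\alpha-\E\alpha_{i,u+1}|}\gamma\le\frac1\gamma+1+B_0 .
\]
Any fixed $\gamma$ gives the upper bound. \qed

\subsubsection{The lower bound in Theorem~\ref{thm:rate}}\label{app:lower}

All our lower bounds use constant covariates, with responses centered so that $\hat f=0$. This subsection is valid for every $\pi\in[0,1]$. Fix a procedure, write $x_{i,u}:=\E M_{i,u}$, and suppose that $|x_{i,u}|\le B$ for all panels, all $i$ and all $u\le T$.

We build a deterministic panel one round at a time. The first $t-1$ rounds determine the law of $S_t$, and hence the probabilities $q_i:=\PP(i\notin S_t)$. We may use them to choose round $t$.

\begin{lemma}\label{lem:outlier}
Fix the first $t-1$ rounds, a nonempty set $H\subseteq[n]$ and $\epsilon>0$. There is a choice of round $t$ such that $\E[A_{i,t}\ell_{i,t}]\ge\PP(S_t\cap H=\varnothing)-\epsilon$ for every $i\in H$.
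\end{lemma}

\begin{proof}
Give the units in $H$ the response $z$ and all other units the response $0$. On the event $\{S_t\cap H=\varnothing\}$, the issued sets do not depend on $z$. They are bounded, so the probability that this event occurs and one of them contains $z$ tends to zero as $z\to\infty$.
\end{proof}

Let $m$ be a positive integer with $m\alpha<1$, fix $\beta\in(m\alpha,1)$, and set $a:=\beta/m-\alpha>0$. To \emph{hit} a group $\Gamma$ of at most $m$ units, take its member $i$ with the largest $q_i$, and use Lemma~\ref{lem:outlier} with $H=\{i\}$ to make $\E[A_{i,t}\ell_{i,t}]\ge\beta q_i$. Then
\begin{equation}\label{eq:hit}
\text{a hit raises $x(\Gamma)$ by at least $a\,q(\Gamma)$, and no round lowers it by more than $q(\Gamma)$.}
\end{equation}
Every round has $q([N+1])\ge1$. Hitting a single unit in the first round therefore gives $B\ge a/(N+1)$, so additive constants can be absorbed into multiples of $B$.

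\paragraph{Dependence on $n$.}
Let $d:=\lceil4N/(1-\alpha)\rceil$, and start with a set of $d^{\lfloor\log_dn\rfloor}$ units. In each round, split the current set into $d$ equal parts. One part $H$ has $\PP(S_t\cap H\ne\varnothing)\le N/d\le(1-\alpha)/4$. Apply Lemma~\ref{lem:outlier} to $H$ with $\epsilon=(1-\alpha)/4$, and continue with $H$. A surviving unit gains at least $(1-\alpha)/2$ per round. Hence $B\ge\frac{1-\alpha}2\min\{T,\lfloor\log_dn\rfloor\}$.

\paragraph{Dependence on $T$.}
Take $m:=\lceil1/\alpha\rceil-1$, and split $[N+1]$ into groups $\Gamma_0,\dots,\Gamma_{\bar r}$ of at most $m$ units each. Set $\sigma:=1/(\bar r+1)$, $\rho:=1+2/a$, and
\[
\tau_0:=\Bigl\lfloor\frac{2mB}{a\sigma}\Bigr\rfloor+1,
\qquad
\tau_j:=\tau_{j-1}\Bigl(\Bigl\lfloor\frac{4mB\rho^{\tau_{j-1}}}{a\sigma}\Bigr\rfloor+1\Bigr).
\]

\begin{lemma}\label{lem:ratchet}
Let $0\le j\le\bar r$. Any partial panel with at least $\tau_j$ rounds remaining can be extended so that one of its next $\tau_j$ rounds has $q(\Gamma_0\cup\dots\cup\Gamma_j)<(j+1)\sigma$.
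\end{lemma}

\begin{proof}
For $j=0$, hit $\Gamma_0$ for as long as $q(\Gamma_0)\ge\sigma$. By~\eqref{eq:hit}, $\tau_0$ such rounds would raise $x(\Gamma_0)$ by more than $2mB$, which is impossible.

For $j\ge1$, write $\tau=\tau_{j-1}$ and proceed in episodes. In an episode, follow the extension given by the case $j-1$, but check before its $s$-th round whether $q(\Gamma_j)\ge\sigma\rho^{s-\tau}$. If so, hit $\Gamma_j$ in that round instead, which completes the episode. If the extension reaches its goal at a round $s\le\tau$ where the check fails, then also $q(\Gamma_j)<\sigma$, and we are done.

An episode that is completed at its $s$-th round has $s\le\tau$. By~\eqref{eq:hit}, it raises $x(\Gamma_j)$ by at least
\[
\sigma\rho^{-\tau}\Bigl(a\rho^s-\sum_{s'<s}\rho^{s'}\Bigr)
\ge\sigma\rho^{s-\tau}\Bigl(a-\frac1{\rho-1}\Bigr)\ge\frac{a\sigma\rho^{-\tau}}2 .
\]
At most $\lfloor4mB\rho^\tau/(a\sigma)\rfloor$ episodes can therefore be completed. The goal is reached no later than the following episode, and so within $\tau_j$ rounds.
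\end{proof}

For $j=\bar r$, the conclusion of the lemma contradicts $q([N+1])\ge1$. Hence $T<\tau_{\bar r}$. Since $\tau_j\le\tau_{j-1}(2\tau_0\rho^{\tau_{j-1}}+1)$ and $\tau_0\le\tau_{j-1}$, there is $C_1\ge1$, depending only on $\alpha$, with $L_1(\tau_j)\le C_1\tau_{j-1}$. Each $L_j$ is increasing, concave and nonnegative on $[0,\infty)$, so $L_j(C_1y)\le C_1L_j(y)$. Iterating gives
\[
L_{\bar r}(T)\le L_{\bar r}(\tau_{\bar r})\le C_1^{\bar r}\tau_0=O(B).
\]
Together with the dependence on $n$, this proves the lower bound.

\paragraph{Attainability.}
If $\alpha<1/(N+1)$, then $\bar r=0$ and $\Err_T$ is linear in $T$. If $\alpha>1/(N+1)$, then $r\ge1$ and $\Err_T=o(T)$. At $\alpha=1/(N+1)$, a procedure designed for $\alpha'>\alpha$ has excess at most $(\alpha'-\alpha)T+o(T)$ in absolute expectation, and $\alpha'$ can be arbitrarily close to $\alpha$. \qed

\subsection{Coverage without target feedback}

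We prove the four parts of Theorem~\ref{thm:nofeedback}. Attainability at $\alpha=\alpha_N^*$ follows from part (ii) by the limiting argument just used.

\subsubsection{The upper bounds}

\begin{proof}[Proof of part (iv)]
Run Algorithm~\ref{alg:guarded} with $P=\varnothing$ and $k=N-1$, computing all sets from the guards. In each round, also observe a unit $I_t$ drawn uniformly from $[n]$, and use $R_{i,t}:=\one\{I_t=i\}$ as the reveal indicator of unit $i$. Theorem~\ref{thm:guarded}, with $\pi=1/n$, bounds by $O(n\log(nT))$ the absolute expected excess of unit $i$ over the rounds in which it is not a guard. The actual excess omits the rounds with $I_t=i$, which multiplies its expectation by $1-1/n$.
\end{proof}

For part (ii), define a function on $\{0,\dots,N\}$ and coefficients on $\{0,\dots,N-1\}$ by
\[
\varphi_*(j):=\one\{j=0\}+\binom N{j_*}^{-1}\one\{j=j_*\},
\qquad
c_j:=(-1)^j\binom{N-1}j^{-1}\one\{j<j_*\}.
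\]
The mean of $\varphi_*$ over $\{0,\dots,N\}$ is $\alpha_N^*$, and $|c_j|\le1$. The next lemma expresses $\varphi_*$ through comparisons of $N$ units.

\begin{lemma}\label{lem:audit}
If $|G|=N$ and $i\notin G$, then $\varphi_*(J_i(G))=\frac1N\sum_{l\in G}c_{J_i(G\setminus\{l\})}$.
\end{lemma}

\begin{proof}
With $j=J_i(G)$, the right side is $\frac jNc_{j-1}+\frac{N-j}Nc_j$, where a term with a zero coefficient is omitted. Now use
\[
\frac jN\binom{N-1}{j-1}^{-1}=\binom Nj^{-1}\quad(j\ge1),
\qquad
\frac{N-j}N\binom{N-1}j^{-1}=\binom Nj^{-1}\quad(j<N).
\]
The value is $1$ at $j=0$, and the two terms cancel for $0<j<j_*$. At $j=j_*$ only the first term remains, and it is positive because $j_*$ is odd. Both terms vanish for $j>j_*$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $P=\varnothing$, $k=N$, $b=0$, $\gamma=1$ and $\theta=(\alpha-\alpha_N^*)/4$. Form $G_t$ as in Algorithm~\ref{alg:guarded}, and pad it to size $N$ with ineligible units in index order if necessary. For a set $H$ of $N-1$ units and $i\notin H$, define
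\[
h_{i,t}(H):=
\begin{cases}
\one\{Y_{i,t}\notin C_{i,t}(\alpha_{i,t};H)\},&\alpha_{i,t}>0,\\
c_{J_i(H)},&\alpha_{i,t}\le0.
\end{cases}
\]
Independently of $G_t$, the round is an audit with probability $\epsilon$ and is ordinary otherwise.

\emph{Ordinary rounds.} The peers are $G_t$. A target with a positive level receives $C_{i,t}(\alpha_{i,t};G_t\setminus\{l\})$ for a uniformly chosen $l\in G_t$. Any other target receives the set of responses $y$ for which $Y_{i,t}=y$ would give $J_i(G_t)\ge1$. With probability $1/\binom N{j_*}$, the responses that would give $J_i(G_t)=j_*$ are removed from this set. All of these sets lie inside the fallback set. In both cases, using Lemma~\ref{lem:audit} in the second, the miss probability given the past and $G_t$ is
\[
\bar h_{i,t}:=\frac1N\sum_{l\in G_t}h_{i,t}(G_t\setminus\{l\}).
\]

\emph{Audits.} Draw $I$ uniformly from $[n]$ and $l$ uniformly from $G_t$. If $I\notin G_t$, use $(G_t\setminus\{l\})\cup\{I\}$ as the peers and set $\xi_{I,t}:=h_{I,t}(G_t\setminus\{l\})-\alpha$, which is observed. Otherwise use $G_t$. Issue fallback sets. All other $\xi_{i,t}$, including those of ordinary rounds, are zero, and $\alpha_{i,t+1}:=\alpha_{i,t}-\xi_{i,t}$.

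\emph{Analysis.} Let $p:=\epsilon/n$. We have $\xi_{i,t}\in[-2,1]$ and
\begin{equation}\label{eq:unbiased}
\E[\xi_{i,t}\mid\mathcal G_{t-1},G_t]=p\,\one\{i\notin G_t\}(\bar h_{i,t}-\alpha).
\end{equation}
Since $e^y\le1+y+y^2$ for $y\le1$, an eligible unit $i\notin G_t$ satisfies
\[
\E[e^{\theta\xi_{i,t}}-1\mid\mathcal G_{t-1},G_t]\le p\theta\bigl(\varphi_*(J_i(G_t))-\alpha+4\theta\bigr)
=p\theta\bigl(\varphi_*(J_i(G_t))-\alpha_N^*\bigr).
\]
Lemma~\ref{lem:exchange} gives~\eqref{eq:drift} when $|U_t|>N$, and the condition is trivial otherwise. Lemma~\ref{lem:stability} thus bounds $\E\sum_{t\le u}\xi_{i,t}$ from above. A level cannot rise once it is at least one, so it never exceeds $3$, which bounds the sum from below. Together these give $|\E\sum_{t\le u}\xi_{i,t}|=O(\log(nT))$ for all $u\le T$.

On an ordinary round, the conditional mean of $A_{i,t}(\ell_{i,t}-\alpha)$ is $\one\{i\notin G_t\}(\bar h_{i,t}-\alpha)$. On an audit, the two quantities differ by at most one. By~\eqref{eq:unbiased},
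\[
|\E M_{i,u}|\le O\Bigl(\frac{n\log(nT)}\epsilon\Bigr)+\epsilon T .
\]
Take $\epsilon=\sqrt{n\log(nT)/T}$ if this is at most one. Otherwise the claim follows from $\Err_T\le T$.
\end{proof}

\subsubsection{The lower bounds}

\begin{proof}[Proof of part (iii)]
We use the notation of Appendix~\ref{app:lower} with $m=N$, which is allowed because $N\alpha<1$. Build a panel by hitting $\Gamma=[N]$ in every round. Since $|S_t\setminus\Gamma|\le|\Gamma\setminus S_t|$, \eqref{eq:hit} gives
\[
\sum_{t\le T}\sum_{i>N}\PP(i\in S_t)\le NB/a .
\]
Let $\tau:=\lfloor4B/(1-\alpha)\rfloor+1=O(B)$. If $\tau>T$, then $B\ge cT\ge c\sqrt{nT}$. Otherwise form $\lfloor T/\tau\rfloor$ disjoint blocks of $\tau$ consecutive rounds. There are a unit $i>N$ and a block such that $i$ is a peer during the block with probability at most
\[
p_0:=\frac{NB}{a(n-N)\lfloor T/\tau\rfloor}.
\]
Suppose $p_0\le(1-\alpha)/4$. Change the responses of $i$ in that block to a value $z$, and run the procedure with the same seed. If $i$ is not a peer during the block in the original run, the two runs agree through the end of the block, because there is no feedback. For large $z$, unit $i$ is therefore missed throughout the block with probability at least $1-(1-\alpha)/2$. Its expected excess rises by at least $\tau(1-\alpha)/2>2B$, which is impossible. Hence $p_0>(1-\alpha)/4$. Since $n-N\ge n/(N+1)$ and $\lfloor T/\tau\rfloor\ge T/(2\tau)$, we obtain $nT=O(B\tau)=O(B^2)$.
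\end{proof}

For part (i), we need responses whose numerical values reveal almost nothing beyond their order. Such distributions are known \citep{gravin2023}. We include a short proof by the Ramsey argument of \citet{moran1985}. For a tuple $z=(z_0,\dots,z_N)$, let $z^{-j}$ be the tuple with $z_j$ deleted.

\begin{lemma}\label{lem:ramsey}
For every $\epsilon>0$ there are an integer $D$ and a random tuple $Z_0<\dots<Z_N$ in $[D]$ such that the law of each $Z^{-j}$ is within $\epsilon$ of the law of $Z^{-0}$ in total variation.
\end{lemma}

\begin{proof}
For $[0,1]$-valued functions $f=(f_1,\dots,f_N)$ on increasing $N$-tuples in $[D]$, let
\[
\Psi(z,f):=\sum_{j=1}^N\{f_j(z^{-j})-f_j(z^{-0})\}.
\]
Color each $N$-tuple $y$ by $(\lfloor Nf_j(y)/\epsilon\rfloor)_{j\le N}$. The number of possible colors depends on neither $D$ nor $f$. By Ramsey's theorem, for large $D$ every $f$ admits an increasing $(N+1)$-tuple $z$ whose $N$-subtuples all have the same color. For this tuple $\Psi(z,f)\le\epsilon$. Since $\Psi$ is linear in $f$, the minimax theorem gives a law for $Z$ such that $\E\Psi(Z,f)\le\epsilon$ for all $f$. The supremum of $\E\Psi(Z,f)$ over $f$ is the sum of the $N$ total variation distances.
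\end{proof}

\begin{proof}[Proof of part (i)]
Fix a procedure and $\epsilon>0$, and call $[N+1]$ the core. For each $h$ in the core we construct a random panel with law $\PP_h$. Its rounds are independent, and units outside the core have response zero.

\emph{The ranking.} In each round, the number of core units above $h$ equals $j\in\{0,\dots,N\}$ with probability
\[
\mu_j:=\frac1{N+1}\Bigl(1+(-1)^j\binom Nj\Big/\binom N{j_*}\Bigr).
\]
The other core units are ordered uniformly and independently of $j$. The numbers $\mu_j$ are nonnegative by the choice of $j_*$, they sum to one, and $\mu_0=\alpha_N^*$.

Any $N$ core units are then in uniformly random order. This is clear if they exclude $h$. If they include $h$, then $h$ has $j$ of them above it with probability
\[
\frac{N-j}N\mu_j+\frac{j+1}N\mu_{j+1}=\frac1N,
\]
because $(N-j)\binom Nj=(j+1)\binom N{j+1}$. Given $j$, the order of the others is uniform by symmetry.

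\emph{The values.} At round $t$, draw $Z$ from Lemma~\ref{lem:ramsey} independently of the ranking. Assign the responses $\psi_t(Z_0)<\dots<\psi_t(Z_N)$ to the core according to the ranking. Here $\psi_t:[D]\to(0,\infty)$ is a deterministic increasing map that does not depend on $h$.

We choose these maps inductively. The maps $\psi_1,\dots,\psi_{t-1}$ determine the law of the history under each $\PP_h$. Given also $\psi_t(1),\dots,\psi_t(l-1)$, there are finitely many ways to assign values in $\{0,\psi_t(1),\dots,\psi_t(l-1)\}$ to the peers at round $t$, and each produces bounded sets. Choose $\psi_t(l)$ so large that, for each $h$, it lies above all of these sets with probability at least $1-\epsilon$ over the history and the seed.

The data of round $t$ are independent of the history and the seed. If $h$ is a target and is ranked first, its response is $\psi_t(Z_N)$ and every peer has a smaller one. Conditioning on the data of the round therefore gives
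\begin{equation}\label{eq:topmiss}
\E_h[A_{h,t}\ell_{h,t}]\ge\alpha_N^*\,\PP_h(h\notin S_t)-\epsilon .
\end{equation}

\emph{Indistinguishability.} Let $\nu_t$ be the law of the entries of $\psi_t(Z^{-0})$ arranged in uniformly random order. Given the ranking, the sorted responses of any $N$ core units are $\psi_t(Z^{-j})$ for some fixed $j$. Their order is uniform, so under every $\PP_h$ their joint law is within $\epsilon$ of $\nu_t$.

Define a reference experiment $\PP_0$ as follows. When the procedure selects $S_t$, take the first core unit outside $S_t$, draw the responses of the other $N$ core units from $\nu_t$, and show the procedure the responses of $S_t$. This experiment does not involve $h$. Coupling round by round shows that the laws of $(S_1,\dots,S_T)$ under $\PP_h$ and $\PP_0$ are within $T\epsilon$ in total variation.

Some core unit is a target in every round, so some $h$ has $\sum_{t\le T}\PP_0(h\notin S_t)\ge T/(N+1)$. For this $h$, \eqref{eq:topmiss} gives
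\[
\E_hM_{h,T}\ge(\alpha_N^*-\alpha)\Bigl(\frac T{N+1}-T^2\epsilon\Bigr)-T\epsilon .
\]
The left side is an average of $\E M_{h,T}$ over deterministic panels, so the supremum over panels is at least as large. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
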